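# A Short Proof That Lazy Factored Inference Tightens Its Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic program can define a model with infinitely many variables. Lazy factored inference (LFI) answers a query on such a model by building factors for a finite part of it and returning lower and upper bounds. Its main guarantee, due to Pfeffer, Ruttenberg, Sliva, Howard, and Takata, is that a deeper expansion with the same evidence never loosens the bounds. In this paper, we give a short, self-contained proof. Once the random choices are fixed, the factors describe an ordinary evaluation of the program that is abandoned if it leaves the expanded part. An evaluation that stays inside a set also stays inside any larger set, and the theorem follows by taking expectations.

## 1. INTRODUCTION

Recursion lets a short probabilistic program describe an unbounded list, a parse tree, or a process with no time horizon. Algorithms such as variable elimination need a finite collection of factors, so they do not apply directly to these models. LFI (Pfeffer et al., 2015) expands the program to a finite depth and gives variables an extra value, $*$, for results that are still unknown. Theorem 2 of that paper says that the resulting bounds are nested as the depth grows, which is what makes LFI an anytime algorithm.

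The apparent difficulty is that successive depths produce different factor graphs. Variables are added, old variables acquire new values, shared variables pass the changes to distant parts of the graph, and the normalizing constant moves. Our proof never compares the two graphs. It reads each of them as a partial view of a single evaluation of the program, which involves neither depths nor $*$. The comparison between depths then becomes an inclusion between two sets. The proof uses only induction and finite sums, and it relies on no earlier result. It covers shared variables, backtracking, lazily expanded evidence, and soft constraints.

We begin with an example and define evaluation. We then go through the steps of LFI, state what they compute, and give the theorem along with a consequence for infinite models. A discussion of related work follows. The proofs are given in full in the supplement at the end of this paper.

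## 2. RANDOM LISTS EXAMPLE

We borrow the running example of Pfeffer et al. Each step of a generator ends a list with probability 0.5, appends `'a` with probability 0.3, and appends `'b` with probability 0.2. We observe that the list contains `'a` and ask whether it contains `'b`.

Imagine that the whole list is drawn in advance, but that only the first $n$ steps can be inspected. The lower bound of LFI is then

$$\frac{P(\text{both symbols are seen})}{P(\text{the observation is not seen to fail})}.$$

As $n$ grows, the event in the numerator grows and the event in the denominator shrinks, so the ratio cannot fall. For $n=1,2,3$ it equals $0$, $3/10$, and $15/38$, and it tends to the exact answer $3/7$. We will see that the lower bound has this form for every program, with weights in place of events.

## 3. EVALUATING A PROBABILISTIC PROGRAM

A model is a countable set of *elements*, which are of three kinds: atomic, `Apply`, and `Chain`. An atomic element has a distribution on finitely many values. A *world* $\omega$ draws a value independently for each atomic element. To *evaluate* an element $Y$ in $\omega$:

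1. If $Y$ is atomic, return $\omega(Y)$.
2. If $Y=\mathtt{Apply}(\mathbf X,F)$, evaluate the finitely many arguments $\mathbf X$, obtaining $\mathbf x$, and return the value $F(\mathbf x)$.
3. If $Y=\mathtt{Chain}(X,F)$, evaluate $X$, obtaining $x$. Then evaluate the element $F(x)$ and return its result.

Here $F$ always gives the same value or element on the same input. Elements may be shared, and a value may refer to elements, as a list cell refers to its head and tail. Evaluation need not terminate. The values of the program are called *regular*, to distinguish them from $*$.

**Definition 1 (Truncated Value).** *Let $S$ be a set of elements. If the evaluation of $Y$ in $\omega$ terminates and visits only elements of $S$, counting $Y$ itself, then $Y_S(\omega)$ is its result. Otherwise $Y_S(\omega)=*$.*

The evaluation itself does not depend on $S$. Hence

$$S\subseteq T\quad\Longrightarrow\quad Y_S(\omega)=*\ \text{ or }\ Y_S(\omega)=Y_T(\omega). \tag{1}$$

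## 4. WHAT THE STEPS OF LFI COMPUTE

This section restates the algorithm of Pfeffer et al. for a query element $Q$ and a depth $d\ge0$. Throughout, we consider runs that terminate, since only these produce bounds.

### 4.1 STEP 1: THE EXPANSION

The run begins by *requesting* the query and evidence elements at depth $d$. Every requested element is *relevant*, and its range is $\{*\}$ until it is expanded. A request for $Y$ at depth $k\geq0$ *expands* $Y$ as follows.

1. If $Y$ is atomic, its range is the set of its values.
2. If $Y=\mathtt{Apply}(\mathbf X,F)$, its arguments are requested at depth $k-1$. Its range consists of $F(\mathbf x)$ for all tuples $\mathbf x$ of regular values from their ranges, together with $*$ if any of those ranges contains $*$.
3. If $Y=\mathtt{Chain}(X,F)$, then $X$ is requested at depth $k-1$, and so is $F(x)$ for each regular $x$ in the range of $X$. The range of $Y$ is the union of the ranges of these $F(x)$, together with $*$ if the range of $X$ contains $*$.

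We call the elements requested in cases 2 and 3 the *parents* of $Y$.

Sharing is handled by backtracking. A request that is no deeper than an earlier request for the same element needs no new work. Whenever the range of an element is computed, every element that used an earlier version of that range is afterwards expanded again, at its greatest requested depth.

When evidence is expanded lazily, only $Q$ is requested at the start. Expanding $Y$ at depth $k$ then also requests, at depth $k-1$, the elements that use $Y$ in the graph of the model. Both propositions and the theorem below hold for either version.

Let $S_d$ be the set of elements expanded by the run at depth $d$, and abbreviate $Y_{S_d}$ to $Y_d$. More depth and more regular values can only lead to more requests, which gives our first fact.

**Proposition 1.** *Every element that is relevant at depth $d$ is relevant at depth $d+1$, and $S_d\subseteq S_{d+1}$.*

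### 4.2 STEP 2: THE FACTORS

Each relevant element becomes a variable over its final range. An unexpanded element has the single value $*$, with weight 1. An expanded atomic element has its distribution as a factor. Any other expanded element $Y$ has factors whose product is 1 if $Y$ obeys the following *local rule*, and 0 otherwise.

- For $\mathtt{Apply}(\mathbf X,F)$: if some argument is $*$, then $Y=*$. If the arguments have regular values $\mathbf x$, then $Y=F(\mathbf x)$.
- For $\mathtt{Chain}(X,F)$: if $X=*$, then $Y=*$. If $X$ has the regular value $x$, then $Y$ has the same value as the variable $F(x)$.

LFI stores the chain rule as one factor $\varphi_x$ for each value $x$ of $X$, including $*$. This factor tests the rule when $X=x$ and is 1 otherwise, so the product is as stated.

Each relevant evidence element $E$ also has a weight $c_E(x)$ on regular values, with specified finite bounds $0\le a_E\le c_E(x)\le b_E$. For a hard condition the weight is 0 or 1, and the bounds are 0 and 1. The lower and upper evidence factors $c_E^-$ and $c_E^+$ agree with $c_E$ on regular values, and take the values $a_E$ and $b_E$ at $*$. Thus, for regular $x$,

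$$0\le c_E^-(*)\le c_E^-(x)=c_E^+(x)\le c_E^+(*). \tag{2}$$

### 4.3 STEPS 3 AND 4: THE BOUNDS

An exact algorithm now sums the product of the factors. Let $A_d(q)$ be the sum over assignments with $Q=q$, using the lower evidence factors. It is 0 if $q$ is outside the range of $Q$. Let $U_d$ be the sum over all assignments, using the upper evidence factors. For regular $q$, LFI returns

$$l_d(q)=\frac{A_d(q)}{U_d},\qquad u_d(q)=1-\sum_{\text{regular } i\ne q}l_d(i). \tag{3}$$

Once the atomic values are chosen, the local rules leave just one assignment, and it consists of the truncated values. Both sums are therefore expectations over worlds.

**Proposition 2.** *For every relevant $Y$ and every world $\omega$, the value $Y_d(\omega)$ lies in the range of $Y$. If $\mathbf E$ is the set of relevant evidence elements, then*

$$A_d(q)=\mathbb E\Big[\mathbf 1\{Q_d=q\}\prod_{E\in\mathbf E}c_E^-(E_d)\Big],\qquad U_d=\mathbb E\Big[\prod_{E\in\mathbf E}c_E^+(E_d)\Big]. \tag{4}$$

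## 5. ANALYSIS

We work in the setting of Pfeffer et al.: there is one query variable, which may be a tuple, and the sums in Step 3 are exact. The bounds must be defined, so the denominators in (3) are nonzero. The model may be infinite, and its evaluation may fail to terminate with positive probability.

In a fixed world, deepening can only replace $*$ by a regular value. Such a replacement can only raise the first integrand in (4) and lower the second. This gives their main theorem.

**Theorem 1** (Pfeffer et al., 2015, Theorem 2). *Suppose that the expansion to depth $d+1$ contains no evidence variable that is absent at depth $d$. Then, for every regular value $q$ of the query,*

$$l_{d+1}(q)\ge l_d(q)\qquad\text{and}\qquad u_{d+1}(q)\le u_d(q).$$

Pfeffer et al. deduce that the bounds enclose the true probability when the model is finite. Formula (4) also handles infinite models. Write $Y_\infty$ for the result of evaluating $Y$ without truncation.

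**Corollary 1.** *Suppose that the evidence set $\mathbf E$ is finite and that all of it is requested at the start of each run. Suppose also that the evaluations of $Q$ and of the evidence terminate almost surely, and that $W=\prod_{E\in\mathbf E}c_E(E_\infty)$ has positive expectation. Then $l_d(q)$ increases, and $u_d(q)$ decreases, to the posterior probability*

$$p(q)=\mathbb E\big[\mathbf 1\{Q_\infty=q\}\,W\big]\big/\,\mathbb E[W].$$

The termination hypothesis cannot simply be dropped here. Pfeffer et al. exhibit an infinite chain of copies whose bounds remain 0 and 1 at every depth.

## 6. DISCUSSION AND RELATED WORK

### 6.1 CONNECTION TO OTHER MONOTONICITY RESULTS

The algorithm, the value $*$, and the theorem belong to Pfeffer et al. (2015). So does the ordering property of backtracking, their Proposition 1, which we prove again at the start of the supplement. They defer their proofs to a supplement that was not available to us, so we cannot compare the two arguments line by line. We know of no other proof of the theorem.

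The closest later results concern unrolling. Zaiser, Murawski, and Ong (2025, Theorems 3.3–3.5) bound the posterior of an imperative program with hard conditioning by unrolling its loops and tracking the residual mass. They prove soundness and monotone convergence using a fixed-point semantics of measure transformers, and our Corollary 1 is the counterpart for LFI. Stanek and Murali (2026, Theorem 4.3) consider a recursive language without conditioning. They show that two unrollings can be coupled so that the deeper output refines the shallower one, which is the counterpart of (1).

There are two differences. First, those results concern the semantics of a uniformly unrolled program. They do not address the factors of LFI, or an expansion in which a shared variable is reached at several depths. Second, we need no fixed-point semantics and no separate refinement theorem. An unknown result in any call that is actually made turns the caller's result into $*$. Truncation can therefore be defined by a test on the set of visited elements, and refinement holds by definition.

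### 6.2 OTHER RELATED WORK

The ingredients of the proof are classical. Drawing all random choices in advance appears in the semantics of Kozen (1981) and Sato (1995). The choices read by a terminating evaluation play the role of an explanation in the anytime algorithm of Poole (1993), and Pfeffer et al. themselves relate LFI to such explanations. They also resemble the self-supporting instantiations of Milch et al. (2005). Proposition 1 is an instance of the familiar monotonicity of rules without negation (van Emden and Kowalski, 1976).

Guaranteed posterior bounds for programs with continuous choices are studied by Beutner, Ong, and Zaiser (2022). Bowers et al. (2025) combine lazy evaluation with knowledge compilation.

## 7. CONCLUSION AND FUTURE WORK

We have shown that the factors of LFI compute expectations of an evaluation truncated to the expanded set, and that the nesting of the bounds follows from the nesting of these sets. Proposition 2 does not depend on how the set was chosen, as long as ranges are computed from parents to children. The theorem thus extends to any strategy that enlarges the expanded set in this way and keeps the same evidence, including selective strategies of the kind Pfeffer et al. propose. It remains to be seen whether (4) can guide the choice of what to expand, and what can be guaranteed when Step 3 is approximate.

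## SUPPLEMENT: PROOFS

When a run stops, *the last expansion of each element has used only the final ranges of its parents*. Otherwise, the later computation of one of those ranges would have caused another expansion. In particular, parents precede children if we list the unexpanded relevant elements first and the others in the order in which their final ranges were computed.

**Proof of Proposition 1.** Call the runs at depths $d$ and $d+1$ shallow and deep. We show two things by induction over the steps of the shallow run:

- Each request it makes is also made by the deep run, at the same or a greater depth.
- Each regular value it puts in an element's range is in that element's final range in the deep run.

This holds for the initial requests, and backtracking only repeats earlier requests. Any other request or regular value is produced by expanding some $Y$ at a depth $k\ge0$, on the basis of regular values found earlier. By induction, the deep run requests $Y$ at depth at least $k$ and has those values in its final ranges. Its last expansion of $Y$ therefore produces the same value, or the same request at no smaller depth.

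The proposition follows, since an element is relevant when it is requested, and expanded when it is requested at a nonnegative depth. ∎

**Proof of Proposition 2.** Fix a world $\omega$, and give the expanded atomic variables their values in $\omega$. We check, parents first, that the ranges and local rules leave each relevant $Y$ exactly one value, namely $Y_d(\omega)$.

This is immediate if $Y$ is unexpanded or atomic. Otherwise, the local rule prescribes one value. That value lies in the range of $Y$, because this range was computed from the final ranges of the parents. The rule consults the same elements that the evaluation of $Y$ calls: the arguments of an `Apply`, or $X$ and then $F(x)$ for a `Chain`. (Here $F(x)$ is a parent, because $x=X_d(\omega)$ is regular and lies in the range of $X$.) By induction, the rule gives $*$ if one of these calls fails to finish inside $S_d$, and otherwise gives the result of the evaluation. Since $Y\in S_d$, this is $Y_d(\omega)$.

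Each choice of values for the expanded atomic elements thus extends to exactly one assignment obeying the local rules. The product of the factors there is the probability of that choice times $\prod_{E\in\mathbf E}c_E^\pm(E_d)$. Summing over the choices gives (4). ∎

**Proof of Theorem 1.** By Proposition 1 and the hypothesis, $S_d\subseteq S_{d+1}$ and the two runs have the same evidence set. Fix a world. By (1), passing from $d$ to $d+1$ either leaves a truncated value unchanged or replaces $*$ by a regular value. Hence $\mathbf 1\{Q_d=q\}$ cannot decrease. By (2), no $c_E^-(E_d)$ can decrease and no $c_E^+(E_d)$ can increase. All these quantities are nonnegative, so (4) gives

$$A_{d+1}(q)\ge A_d(q)\ge0\qquad\text{and}\qquad U_{d+1}\le U_d.$$

Therefore $l_{d+1}(q)\ge l_d(q)$ for every regular $q$. Summing this inequality over the regular values other than $q$ gives $u_{d+1}(q)\le u_d(q)$ by (3). ∎

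**Proof of Corollary 1.** By (1), (2), and (4), we have $U_d\ge\mathbb E[W]>0$, so Theorem 1 applies at every depth.

Suppose that the evaluation of $Y$ in $\omega$ terminates with a call tree of height $h$, and that the run at depth $d$ requests $Y$ at depth at least $h$. Then $Y_d(\omega)=Y_\infty(\omega)$, by induction on $h$. Indeed, $Y$ is expanded, and each element it calls is a parent and so is requested at depth at least $h-1$. For the second call $F(x)$ of a chain, this uses the fact that $x=X_d(\omega)$ lies in the range of $X$.

In almost every world, the query and evidence therefore take their untruncated values for all large $d$. Bounded convergence in (4) gives $l_d(q)\to p(q)$. Monotone convergence in (3) then gives $u_d(q)\to1-\sum_{i\ne q}p(i)=p(q)$. ∎
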